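\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\Her}{\mathcal{H}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Gr\"unbaum's inequality for the eigenvalues\\ of log-concave random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Gr\"unbaum's inequality, an affine function on a convex body is at least as large as its value at the barycenter on a fixed fraction of the body. We extend this to affine maps $A$ with values in the Hermitian matrices. The index of the eigenvalue loses a universal factor $c>0$, and the probability loses nothing. If $\mu$ is an $s$-concave probability measure with density, $s\geq -1$, and $q$ is any point, then the $\lceil ck\rceil$-th largest eigenvalue of $A(x)$ is at least the $k$-th largest eigenvalue of $A(q)$ on a set whose measure is at least the half-space depth of $q$. When this depth is positive, we characterize equality.

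The classical Gr\"unbaum inequality, its version for $s>-1$, and the Gaussian Ehrhard--Gr\"unbaum inequality therefore hold for eigenvalues with their sharp constants, up to the same factor in the index. So does Jensen's inequality, for every log-concave random Hermitian matrix. Our value of $c$ is very small and the optimal one remains unknown; we show that it is less than $1/e$.
\end{abstract}

\tableofcontents

{\renewcommand\thefootnote{}\footnotetext{Keywords: Gr\"unbaum's inequality, half-space depth, log-concave random matrix, inertia, operator scaling, Gaussian barycenter.}}

\section{Introduction}

Let $K\subset\R^n$ be a convex body and let $H$ be a closed half-space whose boundary contains the barycenter of $K$. Gr\"unbaum \cite{GB60} proved that
\begin{equation}\label{eq:classic}
\vol_n(K\cap H)\geq\left(\frac{n}{n+1}\right)^n\vol_n(K).
\end{equation}
More generally, let $\mu$ be an $s$-concave probability measure (Definition~\ref{def:s} below) with $s>-1$, and let $g_\mu$ be its barycenter. If $g_\mu\in\partial H$, then
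\begin{equation}\label{eq:s_scalar}
\mu(H)\geq(1+s)^{-1/s},
\end{equation}
where the right-hand side means $1/e$ in the log-concave case $s=0$; see \cite{CN91,Bob10,FLLMT}. Fradelizi, Langharst, Liu, Mar\'in Sola and Tang \cite{FLLMT} studied equality in \eqref{eq:s_scalar} and found the Gaussian counterpart of \eqref{eq:classic}. Write $\gamma_n$ for the standard Gaussian measure, $\Phi$ for the distribution function of $\gamma_1$, and $I_\gamma=\Phi'\circ\Phi^{-1}$. If $K$ is a convex set with $t=\gamma_n(K)>0$ and $\partial H$ contains the Gaussian barycenter $g_{\gamma_n}(K)=t^{-1}\int_Kx\,d\gamma_n(x)$, their inequality reads
\begin{equation}\label{eq:gauss_scalar}
\gamma_n(K\cap H)\geq\Phi\left(-\frac{I_\gamma(t)}{t}\right).
\end{equation}
All three inequalities are sharp. There are also versions for sections \cite{MNRY18,MSZ18}, for RCD spaces \cite{BOS24}, for the sphere \cite{MRTY26} and for entropy \cite{FGR26}.

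The inequalities \eqref{eq:classic}--\eqref{eq:gauss_scalar} compare a real affine function with its value at the barycenter. Our aim is to prove them for affine functions with matrix values. Let $\Her_d$ be the real vector space of complex Hermitian $d\times d$ matrices, and list the eigenvalues of $B\in\Her_d$ as $\lambda_1(B)\geq\dots\geq\lambda_d(B)$. The largest eigenvalue is a convex function of $B$, so the scalar inequalities apply to it through a tangent plane. The other eigenvalues are not convex, and a matrix with many large eigenvalues may be an average of matrices having only one. We show that concavity of the measure rules this out, uniformly in all the dimensions involved.

The result is best stated for an arbitrary point $q\in\R^n$, in terms of its \emph{half-space depth} (see the survey \cite{NSW19}),
\[
D_\mu(q)=\inf_{u\in\s^{n-1}}\mu\left(\{x\in\R^n:\langle x-q,u\rangle\geq0\}\right).
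\]

\begin{thm}\label{t:main}
There is a universal constant $c\in(0,1)$ with the following property. Let $s\geq-1$ and let $\mu$ be an $s$-concave probability measure on $\R^n$ with density. Let $A:\R^n\to\Her_d$ be affine, let $q\in\R^n$ and $1\leq k\leq d$, and set
\[
E_k(A,q)=\left\{x\in\R^n:\lambda_{\lceil ck\rceil}(A(x))\geq\lambda_k(A(q))\right\}.
\]
Then
\begin{equation}\label{eq:main}
\mu(E_k(A,q))\geq D_\mu(q).
\end{equation}
If $D_\mu(q)>0$, equality holds precisely when $E_k(A,q)$ coincides, up to a $\mu$-null set, with a half-space $H$ such that $q\in\partial H$ and $\mu(H)=D_\mu(q)$.
\end{thm}

\noindent From now on, $c$ denotes this constant. The choice $A(x)=\langle x,u\rangle I$ turns $E_k(A,q)$ into a half-space. Hence, for every $d$ and $k$, the infimum over $A$ of the left-hand side of \eqref{eq:main} is exactly $D_\mu(q)$, and every sharp bound on depth becomes a sharp bound for eigenvalues.

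We draw three consequences. The first contains the matrix version of \eqref{eq:classic}, which is the case where $\mu$ is uniform on $K$ and $s=1/n$.

\begin{cor}\label{c:s}
Let $s>-1$, let $\mu$ be an $s$-concave probability measure on $\R^n$ with density, and let $A:\R^n\to\Her_d$ be affine. Then, for $1\leq k\leq d$,
\[
\mu(E_k(A,g_\mu))\geq(1+s)^{-1/s}.
\]
Equality holds precisely when $E_k(A,g_\mu)$ is, up to a $\mu$-null set, a half-space giving equality in \eqref{eq:s_scalar}.
\end{cor}

The second is the matrix Ehrhard--Gr\"unbaum inequality.

\begin{cor}\label{c:gauss}
Let $K\subset\R^n$ be a convex set with $t=\gamma_n(K)>0$, and let $A:\R^n\to\Her_d$ be affine. Then, for $1\leq k\leq d$,
\[
\gamma_n\left(K\cap E_k(A,g_{\gamma_n}(K))\right)\geq\Phi\left(-\frac{I_\gamma(t)}{t}\right).
\]
Equality holds precisely when the set on the left is, up to a null set, $K\cap H$ for a half-space $H$ giving equality in \eqref{eq:gauss_scalar}.
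\end{cor}

For the third, call a random matrix $X\in\Her_d$ log-concave if its law is log-concave, possibly on a proper affine subspace. No independence, invariance or normalization of the entries is assumed.

\begin{thm}\label{t:jensen}
Let $X\in\Her_d$ be a log-concave random matrix. Then, for $1\leq k\leq d$,
\begin{equation}\label{eq:prob}
\Prob\left(\lambda_{\lceil ck\rceil}(X)\geq\lambda_k(\E X)\right)\geq\frac1e
\end{equation}
and
\begin{equation}\label{eq:jensen}
\E\,\lambda_{\lceil ck\rceil}(X)\geq\lambda_k(\E X).
\end{equation}
Both inequalities also hold for the singular values of a rectangular log-concave random matrix.
\end{thm}

\noindent For a general random matrix, Jensen's inequality applies to the sums $\lambda_1+\dots+\lambda_k$, which are convex. In \eqref{eq:jensen} it holds for a single eigenvalue, with no error term. We deduce \eqref{eq:jensen} from \eqref{eq:prob}, and the deduction needs the exact constant $1/e$.

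We have not tried to optimize $c$, and the proof gives a very small value. If one only asks for the expected number of large eigenvalues, a moderate constant is available.

\begin{prop}\label{p:count}
Let $X\in\Her_d$ be a log-concave random matrix. Then, for $1\leq k\leq d$,
\[
\E\,\#\{j:\lambda_j(X)\geq\lambda_k(\E X)\}\geq\frac{k}{20}.
\]
\end{prop}

For diagonal matrices, applying \eqref{eq:s_scalar} to each entry gives $k/e$ here, and one might expect the same in general. The next proposition, proved in Section~\ref{sec:limits}, shows otherwise. It also shows that, unlike the scalar inequalities, our results do not follow from the concavity of one-dimensional marginals.

\begin{prop}\label{p:limits}
\leavevmode
\begin{enumerate}
\item There is a log-concave $X\in\Her_6$ with $\E X=0$ whose expected proportion of non-negative eigenvalues is less than $0.357<1/e$. Moreover, any constant $c$ for which Theorem~\ref{t:main} holds is less than $0.357$.
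\item For every $d\geq2$ there is a bounded random matrix $X\in\Her_d$, all of whose one-dimensional marginals are log-concave, such that $\lambda_2(X)<\lambda_d(\E X)$ almost surely.
\end{enumerate}
\end{prop}

Let us compare Theorem~\ref{t:main} with what the known inequalities give. If $\mu$ is symmetric about $q$, then \eqref{eq:main} holds with $c=1/2$, by pairing $x$ with $2q-x$. If $A$ is diagonal, averaging the scalar inequalities gives the lower bound $(D_\mu(q)-c)/(1-c)$. This misses the sharp constant, and is empty at points of small depth. We are not aware of an earlier dimension-free statement of this kind for non-commuting matrices and non-symmetric measures.

The proof selects a hyperplane through $q$ by a degree argument. On this hyperplane, after a congruence, the relevant matrices have trace zero and their mean square is the identity. We then show that $E_k(A,q)$ gains on one side of the hyperplane at least twice what it loses on the other. Two ingredients come from elsewhere. The congruence is a regularized form of the operator scaling of Gurvits \cite{Gur04}. The control of fourth moments rests on the variance bound for quadratic forms of Letwin \cite{Let26}, which is closely related to the sharp thin-shell inequality of Chen and Klartag \cite{CK26}. Since that bound is recent, we include a proof.

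The plan is the following. Section~\ref{sec:matrices} collects the moment estimates and proves Proposition~\ref{p:count}. Section~\ref{sec:cuts} compares the two sides of a well-chosen hyperplane. In Section~\ref{sec:main} we find such a hyperplane and prove Theorem~\ref{t:main}, and then Proposition~\ref{p:limits}. Section~\ref{sec:bary} specializes to barycenters.

\section{Results on log-concave matrices}\label{sec:matrices}

We write $\preceq$ for the positive semidefinite order and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. For $B\in\Her_d$, set
\[
\|B\|_p=\Big(\frac1d\sum_{j=1}^d|\lambda_j(B)|^p\Big)^{1/p}
\qquad\text{and}\qquad
N(B)=\#\{j:\lambda_j(B)\geq0\}.
\]
We use freely that log-concavity is preserved by affine images, by products and by conditioning on convex sets. A random vector is \emph{isotropic} if it has mean zero and identity covariance.

\begin{lem}\label{l:N}
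Let $B,B'\in\Her_d$.
\begin{enumerate}
\item If $B\preceq B'$, then $N(B)\leq N(B')$.
\item If $R$ is an injective $d\times k$ matrix, then $N(R^*BR)\leq N(B)$, with equality if $k=d$.
\item If $a,a'>0$, then $N(aB+a'B')\leq N(B)+N(B')$.
\item If $B'$ is close enough to $B$, then $N(B')\leq N(B)$.
\end{enumerate}
\end{lem}

\begin{proof}
The number $N(B)$ is the largest dimension of a subspace on which the form $B$ is non-negative. This gives the first two items. It is also the smallest codimension of a subspace on which $B$ is negative definite. Intersecting two such subspaces gives the third item, and the fourth holds because negative definiteness is an open condition.
\end{proof}

The next statement is due to Letwin \cite{Let26}. The proof is the moment map argument of \cite{CK26,Let26}, which uses the Stein kernel of Fathi \cite{Fat19}.

\begin{prop}\label{p:quadratic}
Let $Z$ be an isotropic log-concave vector in $\R^m$ and let $M$ be a real symmetric matrix. Then $\Var\langle MZ,Z\rangle\leq8\|M\|_{\HS}^2$.
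\end{prop}

\begin{proof}
Diagonalize $M$, discard the coordinates in its kernel, and rescale the others. It then suffices to prove
\begin{equation}\label{eq:signs}
\Var_\mu\Big(\sum_i\varepsilon_ix_i^2\Big)\leq8\|\Sigma\|_{\HS}^2
\end{equation}
for signs $\varepsilon_i$ and a centered log-concave measure $\mu$ on $\R^m$ with covariance $\Sigma$. By convolving with a small Gaussian, restricting to a large ball and recentering, we may assume that $\mu$ has density $e^{-\rho}$ on an open ball, where $\rho$ is convex and smooth up to the boundary.

For such $\mu$ there is a smooth convex $\psi:\R^m\to\R$ such that $d\nu=e^{-\psi}dx$ is a probability measure, $\nabla\psi$ pushes $\nu$ forward to $\mu$, and $W=\nabla^2\psi$ is positive definite and bounded; see \cite{Kla14}, in particular Theorem~1 there. Thus
\begin{equation}\label{eq:MA}
\log\det W=-\psi+\rho(\nabla\psi).
\end{equation}
Integration by parts gives, for smooth $g$,
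\begin{equation}\label{eq:stein}
\int x_ig\,d\mu=\int\sum_jW_{ij}\,(\partial_jg)(\nabla\psi)\,d\nu.
\end{equation}
In particular, $\int W\,d\nu=\Sigma$. Define
\[
\Gamma(g,h)=\langle W^{-1}\nabla g,\nabla h\rangle,\qquad
Lh=\tr(W^{-1}\nabla^2h)-\langle\nabla\rho(\nabla\psi),\nabla h\rangle,
\]
and $\Gamma(h)=\Gamma(h,h)$. Differentiating \eqref{eq:MA} once shows that $Lh=e^\psi\operatorname{div}(e^{-\psi}W^{-1}\nabla h)$. Hence $\int gLh\,d\nu=-\int\Gamma(g,h)\,d\nu$ for Lipschitz $g$ with compact support. Differentiating twice gives, with $L$ acting on each entry,
\[
LW=-W+Q+W\,\nabla^2\rho(\nabla\psi)\,W,\qquad Q_{ab}=\tr(W^{-1}\partial_aW\,W^{-1}\partial_bW).
\]
Put $F=\|W\|_{\HS}^2$ and $J=\sum_{a,b}\Gamma(W_{ab})$. At a given point, choose an orthonormal basis in which $W=\operatorname{diag}(w_i)$. Symmetrizing in $a$ and $b$, we find
\[
\tr(WQ)=\sum_{a,b,i}\frac{w_a}{w_bw_i}(\partial_{abi}\psi)^2\geq\sum_{a,b,i}\frac{1}{w_i}(\partial_{abi}\psi)^2=J.
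\]
Since $\rho$ is convex, it follows that $\frac12LF=\tr(W\,LW)+J\geq2J-F$.

To integrate this inequality, use the cut-off $\chi_R=(1-(\psi-\min\psi)/R)_+$. The function $L\psi=m-\langle\nabla\rho(\nabla\psi),\nabla\psi\rangle$ is bounded, so
\[
\int\Gamma(\chi_R)\,d\nu=\frac1R\int\chi_RL\psi\,d\nu\longrightarrow0\qquad(R\to\infty).
\]
Using $\Gamma(F)\leq4FJ$, we get
\[
\int\chi_R^2(2J-F)\,d\nu\leq-\int\chi_R\Gamma(\chi_R,F)\,d\nu
\leq2\Big(\|F\|_\infty\int\chi_R^2J\,d\nu\int\Gamma(\chi_R)\,d\nu\Big)^{1/2}.
\]
Thus $\int\chi_R^2J\,d\nu$ stays bounded, and in the limit $2\int J\,d\nu\leq\int F\,d\nu$. The Brascamp--Lieb inequality $\Var_\nu h\leq\int\Gamma(h)\,d\nu$ \cite{BL76}, applied to each entry of $W$, gives $\int F\,d\nu-\|\Sigma\|_{\HS}^2\leq\int J\,d\nu$. Therefore $\int F\,d\nu\leq2\|\Sigma\|_{\HS}^2$.

Finally, by the inequality of Barthe and Klartag \cite{BK20}, a smooth $h$ with $\int\nabla h\,d\mu=0$ satisfies
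\[
\Var_\mu h\leq\sum_i\sup\Big\{\Big(\int g\,\partial_ih\,d\mu\Big)^2:\int|\nabla g|^2d\mu\leq1\Big\}.
\]
For our $\mu$, smooth functions $g$ suffice by density. Take $h=\sum_i\varepsilon_ix_i^2$. By \eqref{eq:stein} and the Cauchy--Schwarz inequality, the right-hand side is at most $4\int F\,d\nu$. This proves \eqref{eq:signs}.
\end{proof}

\begin{lem}\label{l:fourth}
If $B\in\Her_d$ is log-concave and $\E B=0$, then $\E\tr B^4\leq9\tr\big((\E B^2)^2\big)$.
\end{lem}

\begin{proof}
Write $B=\sum_iZ_iA_i$, with $Z$ isotropic and log-concave and $A_i\in\Her_d$. Then $S=\E B^2=\sum_iA_i^2$. Each coordinate of $B^2$ in an orthonormal basis of $\Her_d$ is a real quadratic form in $Z$. Summing Proposition~\ref{p:quadratic} over these coordinates gives
\[
\E\tr B^4-\tr S^2\leq8\sum_{i,j}\Big\|\frac{A_iA_j+A_jA_i}{2}\Big\|_{\HS}^2\leq8\sum_{i,j}\tr(A_i^2A_j^2)=8\tr S^2.\qedhere
\]
\end{proof}

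In the next lemma the matrix need not be centered.

\begin{lem}\label{l:traceless}
For $M\geq1$ and $\eta>0$ there is $\kappa=\kappa(M,\eta)\in(0,1]$ with the following property. If $B\in\Her_d$ is log-concave, $\tr B=0$ almost surely, and $M^{-1}I\preceq\E B^2\preceq MI$, then
\[
\Prob\left(N(B-\kappa I)\geq\kappa d\right)\geq1-\eta.
\]
\end{lem}

\begin{proof}
Both $(\E B)^2$ and $\E(B-\E B)^2$ are at most $MI$. Lemma~\ref{l:fourth} and the triangle inequality give $(\E\|B\|_4^4)^{1/4}\leq(1+\sqrt3)\sqrt M$.

By the Carbery--Wright inequality \cite[Theorem~8]{CW01}, a non-negative polynomial $p$ of degree at most two in a log-concave vector, with $\E p>0$, satisfies $\Prob(p\leq\delta^2\,\E p)\leq C\delta$ for a universal $C$. We apply it to $p=\|B\|_2^2$, whose mean is at least $1/M$. Together with Markov's inequality, this gives $a,R>0$, depending only on $M$ and $\eta$, such that
\[
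\|B\|_2\geq a\quad\text{and}\quad\|B\|_4\leq R
\]
with probability at least $1-\eta$.

On this event, H\"older's inequality gives $\|B\|_1\geq\|B\|_2^3/\|B\|_4^2\geq4\alpha$, where $\alpha=a^3/(4R^2)$. Let $\theta$ be the proportion of eigenvalues that are at least $\alpha$. As the trace vanishes,
\[
2\alpha\leq\frac1d\sum_j\lambda_j(B)_+\leq\alpha+\sqrt\theta\,\|B\|_2\leq\alpha+\sqrt\theta R.
\]
So we may take $\kappa=\min\{1,\alpha,\alpha^2/R^2\}$.
\end{proof}

The hypothesis on $\E B^2$ will be arranged by a congruence, which does not change $N$. This is the scaling step mentioned in the introduction.

\begin{lem}\label{l:scaling}
Let $B\in\Her_d$ be a random matrix with finite second moments, and fix $\varepsilon>0$. The function
\[
\Psi(P)=\frac12\E\tr(PBPB)+\frac{\varepsilon^2}{2}\tr P^2-\log\det P
\]
has a unique minimizer among positive definite matrices. The minimizer depends continuously on the second moments of $B$ and satisfies
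\begin{equation}\label{eq:scaling}
\E[BPB]+\varepsilon^2P=P^{-1}.
\end{equation}
\end{lem}

\begin{proof}
The first term equals $\frac12\E\|P^{1/2}BP^{1/2}\|_{\HS}^2\geq0$. The sum of the other two has compact sublevel sets in the positive definite cone. Hence minimizers exist, and comparison with $\Psi(I)$ keeps them in a fixed compact set as long as the second moments are bounded. Equation \eqref{eq:scaling} says that the gradient vanishes.

Two distinct positive definite matrices can be written as $RR^*$ and $Re^ZR^*$, with $R$ invertible and $Z=\operatorname{diag}(z_i)$ real and non-zero. Along $P_r=Re^{rZ}R^*$, the function $\log\det P_r$ is affine, and
\[
\tr(P_rBP_rB)=\sum_{i,j}e^{r(z_i+z_j)}|(R^*BR)_{ij}|^2
\]
is convex. For $B=I$ it is strictly convex, since the diagonal of $R^*R$ is positive. Thus $r\mapsto\Psi(P_r)$ is strictly convex, and the minimizer is unique. Continuity follows from uniqueness and compactness.
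\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:count}]
Let the columns of $R$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $\E X$, and put $B=R^*(X-\E X)R$. Then $B\preceq R^*(X-\lambda_k(\E X)I)R$. By Lemma~\ref{l:N}, it suffices to show that $\E N(B)\geq k/20$.

Let $G$ be an independent standard Gaussian variable, take $P$ from Lemma~\ref{l:scaling}, and set $B_\varepsilon=P^{1/2}(B+\varepsilon GI)P^{1/2}$. This matrix is log-concave and centered, and $\E B_\varepsilon^2=I$. A uniformly chosen eigenvalue $\zeta$ of $B_\varepsilon$ has $\E\zeta=0$, $\E\zeta^2=1$ and, by Lemma~\ref{l:fourth}, $\E\zeta^4\leq9$. We finish with the usual fourth moment argument (see \cite{HLNZ08}). The polynomial
\[
p(z)=z(z+\sqrt6)^2(2\sqrt6-z)=12\sqrt6\,z+18z^2-z^4
\]
is non-positive for $z\leq0$, and its maximum is $81+54\sqrt3<180$. Hence $9\leq\E p(\zeta)\leq180\,\Prob(\zeta>0)$, so $\E N(B+\varepsilon GI)\geq k/20$. Let $\varepsilon\to0$, using the last item of Lemma~\ref{l:N} and Fatou's lemma.
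\end{proof}

\section{Results on bisecting hyperplanes}\label{sec:cuts}

Throughout this section, $X$ is a random vector in $\R^m$, $m\geq2$, with a log-concave density $\varphi$. We fix a linear functional $\ell$ such that $T=\ell(X)$ satisfies
\begin{equation}\label{eq:median}
\Prob(T\geq0)=\frac12\qquad\text{and}\qquad\Var T=1.
\end{equation}
Define
\[
v=\E[(T-\E T)X]\qquad\text{and}\qquad Y=X-Tv.
\]
Since $\ell(v)=1$, the vector $Y$ lies in $\ker\ell$. It is uncorrelated with $T$, but need not be centered. With a suitable normalization of Lebesgue measure on $\ker\ell$, the density of $T$ is $f(t)=\int_{\ker\ell}\varphi(y+tv)\,dy$. When $f(t)>0$, we denote by $Y_t$ a vector with the log-concave density $y\mapsto\varphi(y+tv)/f(t)$.

\begin{lem}\label{l:sections}
\leavevmode
\begin{enumerate}
\item One has $f\leq1$ on $\R$, $f\geq1/14$ on $[-1/4,1/4]$, and $\Prob(f(T)<\beta)\leq3\beta^{2/3}$ for every $\beta>0$.
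\item For every $\beta>0$ there is $M_\beta\geq1$, depending only on $\beta$, with the following property. Let $A:\R^m\to\Her_d$ be linear with $\E A(Y)^2=I$. Suppose that $f(t),f(t')\geq\beta$ and $\lambda\in[0,1]$, and take $Y_t$ and $Y_{t'}$ independent. Then
\[
M_\beta^{-1}I\preceq\E A\big(\lambda Y_t+(1-\lambda)Y_{t'}\big)^2\preceq M_\beta I.
\]
\end{enumerate}
\end{lem}

\begin{proof}
A density bounded by $h$ has variance at least $1/(12h^2)$, so $\sup f\geq1/\sqrt{12}$. The bound $f\leq1$ is \cite[Lemma~5.5]{LV07}. It implies that the distribution function $F$ of $T$ takes values in $[1/4,3/4]$ on $[-1/4,1/4]$. Since $f\circ F^{-1}$ is concave on $(0,1)$ \cite{Bob96}, on that interval
\[
f\geq\min\{F,1-F\}\sup f\geq\frac{1}{4\sqrt{12}}>\frac1{14}.
\]
Chebyshev's inequality gives $\Prob(f(T)<\beta)\leq2R\beta+R^{-2}$, and we take $R=\beta^{-1/3}$.

For the second item, let $\theta$ be a non-zero real linear functional on $\ker\ell$. Write $\theta(Y)=h+\sigma Z$, where $Z$ has mean zero and variance one. The pair $(T-\E T,Z)$ is isotropic and log-concave. Every isotropic log-concave density in the plane is bounded by $Ce^{-|x|/C}$, with $C$ universal (see, e.g., \cite{KS16}). So, if $f(t)\geq\beta$, the variable $Z_t=(\theta(Y_t)-h)/\sigma$ has density at most $C\beta^{-1}e^{-|z|/C}$. It follows that
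\[
\E Z_t^2\leq a\qquad\text{and}\qquad\Var Z_t\geq1/a
\]
for some $a\geq1$ depending only on $\beta$. Then $U=\lambda Z_t+(1-\lambda)Z_{t'}$ has $\E U^2\leq a$ and $\Var U\geq1/(2a)$. With $S=\E(h+\sigma U)^2$, we obtain
\[
S\leq2a(h^2+\sigma^2),\qquad\sigma^2\leq2aS,\qquad h^2\leq2S+2a\sigma^2\leq(2+4a^2)S.
\]
Thus $S=\E\,\theta(\lambda Y_t+(1-\lambda)Y_{t'})^2$ and $h^2+\sigma^2=\E\,\theta(Y)^2$ differ by a factor of at most $M_\beta=8a^2$. For $\xi\in\C^d$, the function $y\mapsto\xi^*A(y)^2\xi=|A(y)\xi|^2$ is a sum of squares of real linear functionals, and the claim follows.
\end{proof}

We come to the main estimate, which also fixes the constant $c$.

\begin{prop}\label{p:exchange}
There is a universal $c\in(0,1)$ with the following property. Assume \eqref{eq:median}, and let $A:\R^m\to\Her_d$ be linear with
\begin{equation}\label{eq:balanced}
\tr A(y)=0\ \text{ for all }y\in\ker\ell,\qquad\E A(Y)^2=I.
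\end{equation}
Set $E=\{x:N(A(x))\geq cd\}$. Then one of the two half-spaces $H$ bounded by $\ker\ell$ satisfies
\begin{equation}\label{eq:exchange}
2\,\Prob(X\in H\setminus E)\leq\Prob(X\in E\setminus H).
\end{equation}
\end{prop}

\begin{proof}
We choose the constants in the following order. With the notation of Lemmas~\ref{l:traceless} and~\ref{l:sections}, put
\[
M_0=M_{1/14},\qquad\kappa_0=\kappa(M_0,1/2),\qquad C_0=(2/\kappa_0^3)^{1/2}.
\]
Take $\eta>0$ so small that
\begin{equation}\label{eq:eta}
C_0\sqrt\eta\,\big(2\sqrt{M_0}+6\big)\leq\frac1{56};
\end{equation}
in particular $\eta\leq1/448$. Take $\beta\in(0,1/14]$ with $3\beta^{2/3}\leq\eta$, and finally
\[
c=\min\left\{\kappa_0/4,\ \kappa(M_\beta,\eta^2)/2\right\}.
\]
When $f(t)>0$, write $b(t)=\Prob(Y_t+tv\notin E)$.

\medskip
\noindent\emph{Step 1: the set $E$ almost contains one of the half-spaces.}
Let $t<0<t'$ satisfy $f(t),f(t')\geq\beta$, and choose $\lambda\in(0,1)$ with $\lambda t+(1-\lambda)t'=0$. Take $Y_t$ and $Y_{t'}$ independent. The matrix
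\[
B=\lambda A(Y_t+tv)+(1-\lambda)A(Y_{t'}+t'v)=A\big(\lambda Y_t+(1-\lambda)Y_{t'}\big)
\]
is log-concave and has trace zero. If neither $Y_t+tv$ nor $Y_{t'}+t'v$ lies in $E$, then $N(B)<2cd$ by Lemma~\ref{l:N}. By Lemmas~\ref{l:sections} and~\ref{l:traceless}, this has probability at most $\eta^2$. Hence
\[
b(t)\,b(t')\leq\eta^2.
\]
Replacing $\ell$ by $-\ell$ does not change $Y$, so we may assume that
\begin{equation}\label{eq:good_side}
b(t)\leq\eta\qquad\text{whenever }t>0\text{ and }f(t)\geq\beta.
\end{equation}
Let $H=\{\ell\geq0\}$. By the choice of $\beta$,
\begin{equation}\label{eq:loss_crude}
\Prob(X\in H\setminus E)\leq2\eta.
\end{equation}

Now consider the set $\mathcal R=\{r\in(0,1/4]:b(-r)>1/2\}$. If it is empty, then
\[
\Prob(X\in E\setminus H)\geq\frac14\cdot\frac1{14}\cdot\frac12\geq4\eta,
\]
and we are done. Otherwise put $\sigma=\inf\mathcal R$. In the same way,
\begin{equation}\label{eq:gain}
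\Prob(X\in E\setminus H)\geq\frac{\sigma}{28}.
\end{equation}
As $\sigma$ can be arbitrarily small, we need to improve \eqref{eq:loss_crude} to a bound proportional to $\sigma$.

\medskip
\noindent\emph{Step 2: the set $H\setminus E$ is thin.}
We claim that
\begin{equation}\label{eq:thin}
y\in\ker\ell,\quad t>0,\quad y+tv\notin E\qquad\Longrightarrow\qquad t\leq C_0\,\sigma\,\|A(y)\|_2.
\end{equation}
Fix $r\in\mathcal R$. The event $Y_{-r}-rv\notin E$ has probability greater than $1/2$. By Lemma~\ref{l:sections} with $\lambda=1$ and Lemma~\ref{l:traceless}, the event $N(A(Y_{-r})-\kappa_0I)\geq\kappa_0d$ has probability at least $1/2$. So there is $y_0\in\ker\ell$ with
\[
N(A(y_0-rv))<cd\qquad\text{and}\qquad N(A(y_0)-\kappa_0I)\geq\kappa_0d.
\]
For $y$ and $t$ as in \eqref{eq:thin}, apply the third item of Lemma~\ref{l:N} to the identity
\[
A(y_0)-\kappa_0I=A(y_0-rv)+\frac rtA(y+tv)+\Big(-\frac rtA(y)-\kappa_0I\Big).
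\]
The last summand must have at least $(\kappa_0-2c)d\geq\kappa_0d/2$ non-negative eigenvalues. In other words, at least $\kappa_0d/2$ eigenvalues of $A(y)$ are at most $-\kappa_0t/r$. Therefore $\|A(y)\|_2^2\geq\kappa_0^3t^2/(2r^2)$. Taking the infimum over $r\in\mathcal R$ proves \eqref{eq:thin}.

\medskip
\noindent\emph{Step 3: integration.}
For $0<t\leq1/4$ we have $\E\|A(Y_t)\|_2^2\leq M_0$. By \eqref{eq:good_side}, \eqref{eq:thin}, Markov's inequality and the bound $f\leq1$,
\[
\Prob(0<T\leq1/4,\ X\notin E)\leq\int_0^\infty\min\Big\{\eta,\frac{M_0C_0^2\sigma^2}{t^2}\Big\}\,dt=2C_0\sigma\sqrt{M_0\eta}.
\]
For the remaining part we use $\E\|A(Y)\|_2^2=1$, together with \eqref{eq:loss_crude} and \eqref{eq:thin}:
\[
\Prob(T>1/4,\ X\notin E)\leq\min\{2\eta,\,16C_0^2\sigma^2\}\leq6C_0\sigma\sqrt\eta.
\]
By \eqref{eq:eta}, the two bounds add up to at most $\sigma/56$. Comparing with \eqref{eq:gain} gives \eqref{eq:exchange}.
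\end{proof}

\section{The proof of Theorem~\ref{t:main}}\label{sec:main}

\subsection{On $s$-concave measures and the reduction to cones}\label{sec:reduction}

\begin{defn}\label{def:s}
Let $s\in\R$. A Borel probability measure $\mu$ on $\R^n$ is $s$-concave if
\[
\mu((1-\lambda)K+\lambda L)\geq\big((1-\lambda)\mu(K)^s+\lambda\mu(L)^s\big)^{1/s}
\]
for all $\lambda\in[0,1]$ and all compact sets $K,L$ of positive measure. For $s=0$, the right-hand side is $\mu(K)^{1-\lambda}\mu(L)^\lambda$.
\end{defn}

The class grows as $s$ decreases, so we may assume that $s=-1$. After a translation, $q=0$. We may also assume that $D_\mu(0)>0$, since otherwise there is nothing to prove.

Let the columns of $R$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $A(0)$. Define a linear map $A_0:\R^n\to\Her_k$ and a closed set $E$ by
\[
A_0(x)=R^*(A(x)-A(0))R,\qquad E=\{x:N(A_0(x))\geq ck\}.
\]
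Since $A_0(x)\preceq R^*\big(A(x)-\lambda_k(A(0))I\big)R$, Lemma~\ref{l:N} gives
\begin{equation}\label{eq:inclusion}
E\subset E_k(A,0).
\end{equation}
The set $E$ is a cone, in the sense that it is invariant under positive dilations. Theorem~\ref{t:main} follows from \eqref{eq:inclusion} and the two assertions below.
\begin{itemize}
\item[(I)] One has $\mu(E)\geq D_\mu(0)$.
\item[(II)] If $\mu(E)=D_\mu(0)$, then $E$ differs by a Lebesgue null set from a half-space with $0$ on its boundary.
\end{itemize}
Indeed, equality in \eqref{eq:main} forces $\mu(E_k(A,0)\setminus E)=0$ and $\mu(E)=D_\mu(0)$, so (II) applies. The converse implication in the equality case is immediate.

In (I) and (II), the measure is only evaluated on cones. This lets us replace it by a log-concave one, in the spirit of the constructions of Ball \cite{Ball88} and Bobkov \cite{Bob10}. By Borell's theorem \cite{Bor75}, $\mu$ has density $V^{-(n+1)}$ for a convex function $V:\R^n\to(0,\infty]$. The function
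\[
(y,t)\longmapsto\frac1{n!}\,e^{-tV(y/t)}
\]
is log-concave on $\R^n\times(0,\infty)$. For every Borel cone $\mathcal C$, the substitution $y=tx$ gives
\[
\frac1{n!}\int_0^\infty\!\!\int_{\mathcal C}e^{-tV(y/t)}\,dy\,dt=\frac1{n!}\int_{\mathcal C}\int_0^\infty t^ne^{-tV(x)}\,dt\,dx=\mu(\mathcal C).
\]
Its marginal in $y$ is thus a log-concave probability measure with density that agrees with $\mu$ on cones. \emph{In the next three subsections, $\mu$ is assumed to be log-concave.}

\subsection{The choice of the hyperplane}

Proposition~\ref{p:exchange} requires a bisecting hyperplane. We obtain one in every direction by trimming the heavier side. For $u\in\s^{n-1}$, let $F_u$ be the distribution function of $x\mapsto\langle x,u\rangle$ under $\mu$, and define
\[
H_u=\{x:\langle x,u\rangle\geq0\},\qquad m(u)=\min\{F_u(0),1-F_u(0)\}\geq D_\mu(0),
\]
\[
S_u=\big\{x:|F_u(\langle x,u\rangle)-F_u(0)|\leq m(u)\big\}.
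\]
The set $S_u$ is a convex neighborhood of $0$, and $S_{-u}=S_u$. Under $\mu$, the function $F_u(\langle x,u\rangle)$ is uniformly distributed on $[0,1]$. Hence
\begin{equation}\label{eq:halves}
\mu(S_u\cap H_u)=\mu(S_u\setminus H_u)=m(u).
\end{equation}
Hyperplanes are $\mu$-null, so $F_u(r)$ is jointly continuous in $(u,r)$. Equality in the definition of $S_u$ also occurs only on a $\mu$-null set. Consequently,
\begin{equation}\label{eq:continuity}
u_j\to u\quad\Longrightarrow\quad\mathbf 1_{S_{u_j}}\to\mathbf 1_{S_u}\ \text{ and }\ \mathbf 1_{H_{u_j}}\to\mathbf 1_{H_u}\quad\mu\text{-almost everywhere.}
\end{equation}

Let $X_u$ have the law of $\mu$ conditioned on $S_u$, let $\Sigma_u$ be its covariance matrix, and set
\[
Y_u=X_u-\langle X_u,u\rangle\,\frac{\Sigma_uu}{\langle\Sigma_uu,u\rangle}\in u^\perp.
\]
By \eqref{eq:continuity} and dominated convergence, the second moments of $Y_u$ are continuous in $u$. They are also even in $u$.

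\begin{lem}\label{l:hyperplane}
For every $\varepsilon>0$, there exist $u\in\s^{n-1}$ and a positive definite $P\in\Her_k$ such that
\[
\E[A_0(Y_u)PA_0(Y_u)]+\varepsilon^2P=P^{-1}\qquad\text{and}\qquad\tr(PA_0(y))=0\ \text{ for all }y\in u^\perp.
\]
\end{lem}

\begin{proof}
Let $P_u$ be the matrix given by Lemma~\ref{l:scaling} for $B=A_0(Y_u)$. It satisfies the first equation, and is a continuous even function of $u$. Define $w(u)\in u^\perp$ by
\[
\langle w(u),y\rangle=\tr(P_uA_0(y)),\qquad y\in u^\perp.
\]
Then $w$ is a continuous tangent vector field with $w(-u)=w(u)$. We need a zero of $w$, and for $n=1$ there is nothing to show.

Suppose that $n\geq2$ and that $w$ has no zero. The map $h=w/|w|:\s^{n-1}\to\s^{n-1}$ is homotopic to the identity through $u\mapsto u\cos\theta+h(u)\sin\theta$, $0\leq\theta\leq\pi/2$. So it has degree one. But an even self-map of a sphere has even degree \cite[Section~2.2]{Hat02}, a contradiction.
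\end{proof}

\subsection{The inequality in Theorem~\ref{t:main}}

Fix $\varepsilon>0$, and take $u$ and $P$ from Lemma~\ref{l:hyperplane}. Define a linear map $\widetilde A:\R^n\times\R\to\Her_{2k}$ by
\[
\widetilde A(x,z)=\begin{pmatrix}P^{1/2}(A_0(x)+\varepsilon zI)P^{1/2}&0\\0&P^{1/2}(A_0(x)-\varepsilon zI)P^{1/2}\end{pmatrix}.
\]
Let $G$ be a standard Gaussian variable independent of $X_u$. We apply the results of Section~\ref{sec:cuts} to the log-concave vector $(X_u,G)$ and the functional
\[
\ell(x,z)=\langle x,u\rangle/\langle\Sigma_uu,u\rangle^{1/2}.
\]
Condition \eqref{eq:median} holds by \eqref{eq:halves}, and the vector called $Y$ there is $(Y_u,G)$. For $y\in u^\perp$, we have $\tr\widetilde A(y,z)=2\tr(PA_0(y))=0$. Each diagonal block of $\E\widetilde A(Y_u,G)^2$ equals
\[
P^{1/2}\big(\E[A_0(Y_u)PA_0(Y_u)]+\varepsilon^2P\big)P^{1/2}=I.
\]
So \eqref{eq:balanced} holds too. By the invariance of $N$ under congruence,
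\[
p_\varepsilon(x):=\Prob\big(N(\widetilde A(x,G))\geq2ck\big)=\Prob\big(N(A_0(x)+\varepsilon GI)+N(A_0(x)-\varepsilon GI)\geq2ck\big).
\]
After replacing $u$ by $-u$ if necessary, Proposition~\ref{p:exchange} gives
\begin{equation}\label{eq:eps}
2\int_{S_u\cap H_u}(1-p_\varepsilon)\,d\mu\leq\int_{S_u\setminus H_u}p_\varepsilon\,d\mu.
\end{equation}

Inequality \eqref{eq:eps} remains true if $p_\varepsilon$ is increased to $\max\{p_\varepsilon,\mathbf 1_E\}$. For $x\notin E$, the last item of Lemma~\ref{l:N} shows that $p_\varepsilon(x)\to0$ as $\varepsilon\to0$. Thus $\max\{p_\varepsilon,\mathbf 1_E\}\to\mathbf 1_E$ pointwise. Choose a sequence $\varepsilon_j\to0$ along which the directions converge, call the limit $u$, and put $\Omega=S_u\cap H_u$. By \eqref{eq:continuity} and dominated convergence,
\[
2\mu(\Omega\setminus E)\leq\mu\big((E\cap S_u)\setminus H_u\big)\leq\mu(E\setminus\Omega).
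\]
Since $\mu(\Omega)=m(u)$, we conclude that
\begin{equation}\label{eq:stable}
\mu(E)=m(u)+\mu(E\setminus\Omega)-\mu(\Omega\setminus E)\geq m(u)+\frac13\,\mu(E\triangle\Omega).
\end{equation}
As $m(u)\geq D_\mu(0)$, this proves (I).

\subsection{Equality characterization}

Suppose that $\mu(E)=D_\mu(0)$. Then \eqref{eq:stable} gives $\mu(E\triangle\Omega)=0$. Because $D_\mu(0)>0$, the origin is interior to the convex support of $\mu$, so the density of $\mu$ is positive near the origin. The set $S_u$ is also a neighborhood of the origin. Hence $E$ and $H_u$ agree Lebesgue-almost everywhere on a small centered ball. Both are cones, so they agree almost everywhere on $\R^n$. This proves (II) and completes the proof of Theorem~\ref{t:main}. \qed

\subsection{The loss in the index}\label{sec:limits}

\begin{proof}[Proof of Proposition~\ref{p:limits}]
Let $Q$ be uniformly distributed on the convex set of positive semidefinite $3\times3$ quaternionic Hermitian matrices of trace one. By invariance under conjugation, $\E Q=I/3$. Let $X\in\Her_6$ be the standard complex representation of $Q-I/3$. It is log-concave and centered. Its eigenvalues are the eigenvalues $x_1\geq x_2\geq x_3$ of $Q-I/3$, each taken twice.

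By the polar integration formula \cite[Chapter~VI]{FK94}, the triple $(x_1,x_2,x_3)$ has density proportional to $\prod_{i<j}(x_i-x_j)^4$ on the set where the sum is zero and $x_3\geq-1/3$. Parametrize this set by
\[
x_1=\frac r2(1+3z),\qquad x_2=\frac r2(1-3z),\qquad x_3=-r,\qquad(r,z)\in[0,1/3]\times[0,1].
\]
The three differences are $3rz$ and $\frac{3r}{2}(1\pm z)$, and the Jacobian is proportional to $r$. So $z$ has density proportional to $z^4(1-z^2)^4$, whose integral over $[0,1]$ is $128/15015$. Therefore
\[
\Prob(x_2\geq0)=\Prob(z\leq1/3)\leq\frac{15015}{128}\int_0^{1/3}z^4(1-4z^2+6z^4)\,dz<0.07.
\]
Almost surely $x_1>0>x_3$, and so $\E N(X)/6<1.07/3<0.357$.

Now let $X^{(j)}\in\Her_{6j}$ be the direct sum of $j$ independent copies of $X$. It is a linear image of a uniform measure on a centered convex body. If Theorem~\ref{t:main} holds with some constant $c$, then $\Prob(N(X^{(j)})\geq6jc)\geq1/e$ for every $j$, by \eqref{eq:classic}. The law of large numbers gives $c\leq\E N(X)/6$. This proves the first item.

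For the second, let $\xi$ be uniform on the unit sphere of $\C^d$ and let $X=\xi\xi^*$. Then $\E X=I/d$ and $\lambda_2(X)=0$. For $B\in\Her_d$, the variable $\tr(BX)$ has the same law as $\sum_j\lambda_j(B)|\xi_j|^2$. This is log-concave, because $(|\xi_1|^2,\dots,|\xi_d|^2)$ is uniform on a simplex.
\end{proof}

\section{The barycenter and the Gaussian measure}\label{sec:bary}

\begin{proof}[Proof of Corollaries~\ref{c:s} and~\ref{c:gauss}]
For Corollary~\ref{c:s}, Theorem~\ref{t:main} and \eqref{eq:s_scalar} give
\[
\mu(E_k(A,g_\mu))\geq D_\mu(g_\mu)\geq(1+s)^{-1/s}.
\]
For Corollary~\ref{c:gauss}, let $\mu$ be $\gamma_n$ conditioned on $K$. It is log-concave and $g_\mu=g_{\gamma_n}(K)$. Theorem~\ref{t:main} and \eqref{eq:gauss_scalar} give
\[
\gamma_n(K\cap E_k(A,g_\mu))\geq tD_\mu(g_\mu)\geq\Phi\left(-\frac{I_\gamma(t)}{t}\right).
\]
In each chain the depth is positive, and the two ends are equal precisely when both inequalities are equalities. The characterizations then follow from Theorem~\ref{t:main}.
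\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:jensen}]
If $X$ is constant, the statements are clear. Otherwise, $X$ is an affine image of a log-concave vector with density \cite{Bor75}, and \eqref{eq:prob} is the case $s=0$ of Corollary~\ref{c:s}.

To prove \eqref{eq:jensen}, put $\Delta=\lambda_{\lceil ck\rceil}(X)-\lambda_k(\E X)$. Let $\xi$ be an independent standard exponential variable, so that $\Prob(\xi\geq a)\leq e^{-a}$ for every real $a$. For $\delta>0$, the matrix $X+\delta^{-1}(\xi-1)I$ is log-concave and has the same mean as $X$. Applying \eqref{eq:prob} to it,
\[
\frac1e\leq\Prob(\xi\geq1-\delta\Delta)\leq\frac1e\,\E e^{\delta\Delta}.
\]
The variable $\Delta$ is a Lipschitz function of a log-concave vector, so its moment generating function is finite near zero. We have just seen that this function is at least $1$ to the right of zero. Its derivative at zero, which is $\E\Delta$, is therefore non-negative.

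Finally, if $X$ is a rectangular log-concave matrix, then
\[
\begin{pmatrix}0&X\\X^*&0\end{pmatrix}
\]
is a log-concave Hermitian matrix whose largest eigenvalues are the singular values of $X$. Applying \eqref{eq:prob} and \eqref{eq:jensen} to it gives the last assertion.
\end{proof}

\end{document}
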